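# The sharp dimension-free step size condition for forward-backward splitting in bilaterally bounded Alexandrov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward splitting for convex problems in Alexandrov spaces with two-sided curvature bounds and extendable geodesics, without assuming local compactness. The smooth term has a bounded gradient, and the problem is confined to a small convex set unless the space is Hadamard. For small, nonincreasing, nonsummable step sizes $\tau_k$, we prove that the method converges weakly on every such solvable problem if and only if $\sum_k\tau_k^4/(k+1)<\infty$. The same condition characterises dimension-free bounds, in terms of the initial distance, on the iterates and function values in locally compact spaces. In particular, square summability is far from necessary. On the other hand, every constant step size fails on some smooth infinite-dimensional Hadamard manifold with curvature in $[-1,0]$.

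## 1 Introduction

Consider the problem
$$\min_{x\in X}\ H(x):=F(x)+G(x),$$
where $X$ has curvature bounded from above and below, $F$ and $G$ are convex, and $F$ is smooth. We ask which step sizes may be used in the forward-backward method
$$w^k=\exp_{x^k}\big(\tau_k\nabla(-F)(x^k)\big),\qquad x^{k+1}=\operatorname{prox}_{\tau_kG}(w^k).\tag{1.1}$$
Throughout, $t_k:=\tau_0+\dots+\tau_{k-1}$.

In a Hilbert space, a small constant step suffices. The distance to each minimiser $x^*$ does not increase, the iterates converge weakly, and $H(x^k)-\min H\le d^2(x^0,x^*)/(2t_k)$ [3, 8].

Von Koch and Valkonen [11], building on [15], introduced (1.1) in locally compact bilaterally bounded Alexandrov spaces. Their convergence theorems require $\sum\tau_k^2<\infty$, and they suggest that curvature makes this unavoidable. Such steps have $t_k=o(\sqrt k)$, so the resulting bound on function values decays more slowly than $k^{-1/2}$.

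More is known about the two halves of the method separately. The proximal point method converges weakly in Hadamard spaces [2]. On manifolds, the iterates of both the gradient and the proximal point method can be bounded in terms of the initial distance [13]. For (1.1) on Hadamard manifolds, convergence is proved in [10] under a Kurdyka–Łojasiewicz assumption. Bergmann, Jasa, John and Pfeffer [4, Theorem 4.6] obtain an $O(1/k)$ rate with constant steps under bounded curvature. Their constant involves the diameter of the initial sublevel set instead of $d(x^0,x^*)$, and they observe that the Euclidean argument does not carry over.

*We determine exactly when the Hilbert space theory survives.* Assume that $F$ has a bounded gradient and that either $X$ is Hadamard or $\operatorname{dom}G$ is small. For small, nonincreasing, nonsummable steps, Theorem 5.2 shows that
$$\sum_{k=0}^\infty\frac{\tau_k^4}{k+1}<\infty\tag{1.2}$$
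is equivalent to each of the following properties of this class of problems:

- weak convergence of the iterates;
- a dimension-free local bound $d^2(x^k,x^*)\le Kd^2(x^0,x^*)$;
- a dimension-free local rate $H(x^k)-\min H\le Kd^2(x^0,x^*)/t_k$.

The last two equivalences already hold within the locally compact spaces of [11]. Steps of order $(\log k)^{-p}$ thus work exactly when $p>1/4$, and then give the rate $o((\log k)^p/k)$. For constant steps, all three properties fail on smooth Hadamard manifolds. In particular, the sublevel diameter in [4] cannot be replaced by a dimension-free multiple of the initial distance.

The exponent has a simple origin. Curvature perturbs a step of length $\delta_k$ by about $\tau_k^2\delta_k$, while convexity provides the bound $\sum k\delta_k^2<\infty$. Condition (1.2) is what the Cauchy–Schwarz inequality needs to make the perturbations summable. When it fails, we realise the perturbations by small changes of the metric and use them to steer the iterates.

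Section 2 collects preliminaries, and Section 3 proves a trigonometric bound for a moving vertex. We apply it to the proximal gradient map in Section 4 and prove convergence in Section 5. Section 6 contains the counterexamples.

## 2 Alexandrov spaces

We follow the conventions of [1]. Multiplying $d$ by $\sqrt\kappa$ and $H$ by $\kappa$ does not change (1.1), so we normalise the curvature bounds.

**Assumption 2.1.** $(X,d)$ is a complete length space that is $\mathrm{CBB}(-1)$ and $\mathrm{CAT}(1)$. Every geodesic can be prolonged beyond its endpoints as a local geodesic.

After scaling, this covers the spaces without boundary treated in [11]. We call $X$ *Hadamard* if it is also $\mathrm{CAT}(0)$. Points at distance less than $\pi$ are joined by a unique geodesic, and local geodesics shorter than $\pi$ are minimising. In a Hadamard space both statements hold at all distances.

We write $T_xX$ for the tangent cone, $\langle a,b\rangle=|a||b|\cos\angle(a,b)$, and $f_p:=\frac12d^2(p,\cdot)$. The first variation formula reads
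$$D_xf_p(a)=-\langle\log_xp,a\rangle.\tag{2.1}$$
Along a unit-speed geodesic that stays within distance $s\le1$ of $p$, comparison gives $s\cot s\le f_p''\le s\coth s$ in the sense of distributions. Hence
$$1-s^2\le f_p''\le1+s^2.\tag{2.2}$$
In a Hadamard space, (2.2) holds for all $s$, and $f_p''\ge1$. Finally, the cosine inequality of [16], whose factor is $d(x,w)\coth d(x,w)$, gives
$$f_w(y)\le f_w(x)-\langle\log_xw,\log_xy\rangle+\tfrac59d^2(x,y)\qquad\text{if }d(x,w)\le\tfrac16.\tag{2.3}$$

**Lemma 2.2 (Convex combinations of tangent vectors).** *For $a,b\in T_xX$ and $\lambda\in[0,1]$ there is a vector, denoted by $\lambda a+(1-\lambda)b$, whose inner product with each $e\in T_xX$ is $\lambda\langle a,e\rangle+(1-\lambda)\langle b,e\rangle$. Every vector of length at most $1$, or of any length if $X$ is Hadamard, equals $\log_xm$ for some $m\in X$.*

*Proof.* The cone $T_xX$ is a geodesic $\mathrm{CAT}(0)$ space [7, II.3.19]. By rescaling, it also inherits the four-point comparison for curvature $\ge0$. Thus the appropriate point $c$ of the segment from $a$ to $b$ satisfies
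$$d^2(c,e)=\lambda d^2(a,e)+(1-\lambda)d^2(b,e)-\lambda(1-\lambda)d^2(a,b)$$
for all $e$. Subtracting the case $e=0$ proves the first claim.

Since geodesics extend, logarithms are dense among the vectors in question. The lower curvature bound makes $\exp_x$ Lipschitz on bounded sets of logarithms, and the upper bound makes $\log_x$ continuous. Completeness gives the second claim. ∎

Let $A\subset X$ be closed and convex, with $\operatorname{diam}A\le1/6$ unless $X$ is Hadamard. The *asymptotic centre* of a bounded sequence $\{x^k\}$ in $A$ is the minimiser over $A$ of the strongly convex function $\limsup_kf_{x^k}$. The sequence *converges weakly* to $\hat x$ if $\hat x$ is the asymptotic centre of every subsequence; see [9]. This is the usual weak convergence in Hilbert spaces, and ordinary convergence in locally compact spaces. We recall the standard Opial argument.

**Lemma 2.3.** *Let $H$ be proper, convex and lower semicontinuous on $A$, with a nonempty set $S$ of minimisers. If $H(x^k)\to\min H$ and $d(x^k,x^*)$ converges for each $x^*\in S$, then $\{x^k\}$ converges weakly to a point of $S$.*

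*Proof.* Let $c$ be the asymptotic centre of a subsequence. Let $c'$ be the point nearest to $c$ in $C=\{H\le\min H+\epsilon\}$. For $x\in C$ we have $\langle\log_{c'}c,\log_{c'}x\rangle\le0$, so $f_x(c)\ge f_x(c')$. Since $C$ contains a tail of the sequence, $c=c'$. As $\epsilon>0$ is arbitrary, $c\in S$. Hence $c$ is the unique minimiser of $\lim_kf_{x^k}$ over $S$, which does not depend on the subsequence. ∎

## 3 A trigonometric bound for a moving vertex

Fix $w,y\in X$ and set
$$\Phi(x):=\langle\log_xw,\log_xy\rangle-f_w(x)-f_y(x).$$
In a Hilbert space, $\Phi$ is constant by the law of cosines. The bounds used in [11] control its deviation from that constant. We need to control its *increments*, so that the error vanishes with the step length.

**Lemma 3.1.** *Let $\delta=d(x,x')$, $v=d(x,w)+2\delta$ and $r=d(x,y)+2\delta$. Suppose that $v,r\le1$ or that $X$ is Hadamard. Then*
$$\Phi(x')\ge\Phi(x)-14\,\delta vr(v+r).$$

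*Proof.* Assume $\delta>0$. Put $\lambda=r/(v+r)$, $\lambda'=v/(v+r)$ and $\rho=\lambda v=\lambda'r$, and note that $\rho\ge\delta$. By Lemma 2.2 there is $m$ with
$$\log_xm=\lambda\log_xw+\lambda'\log_xy.$$
It satisfies $d(x,m)+2\delta\le2\rho\le\max\{v,r\}$.

Let $\chi=\lambda f_w+\lambda'f_y-f_m$. By (2.2), along unit-speed geodesics in $\bar B(x,2\delta)$,
$$|\chi''|\le\lambda v^2+\lambda'r^2+4\rho^2\le2vr=:\eta.$$
By (2.1), $D_x\chi=0$. Therefore $|\chi(p)-\chi(x)|\le\frac\eta2d^2(x,p)$ on this ball. For a unit-speed geodesic $\gamma:[0,\delta]\to X$ issuing from $x'$, it follows that
$$\delta\,D_{x'}\chi(\gamma^+(0))\le\chi(\gamma(\delta))-\chi(x')+\tfrac\eta2\delta^2\le3\eta\delta^2.$$

Set $a=\lambda\log_{x'}w+\lambda'\log_{x'}y$ and $c=\log_{x'}m$. Taking $\gamma$ in the direction of $c$ gives $|c|^2-\langle a,c\rangle\le3\eta\delta|c|$, which is trivial if $c=0$. Since $|c|\le2\rho$,
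$$|a|^2-|c|^2\ge2\langle a,c\rangle-2|c|^2\ge-12\eta\delta\rho.$$
Expanding $|a|^2$ shows that the left-hand side equals $2\chi(x')+2\lambda\lambda'\Phi(x')$. The same expansion at $x$ gives $\chi(x)+\lambda\lambda'\Phi(x)=0$. Hence
$$\lambda\lambda'\big(\Phi(x')-\Phi(x)\big)\ge-6\eta\delta\rho-\tfrac\eta2\delta^2\ge-7\eta\delta\rho.$$
The claim follows from $\rho/(\lambda\lambda')=v+r$. ∎

## 4 Proximal gradient map

Fix $L,g>0$.

**Assumption 4.1 (Admissible problem).** The space $X$ satisfies Assumption 2.1. The set $A\subset X$ is closed and convex, with $\operatorname{diam}A\le1/6$ unless $X$ is Hadamard. Moreover:

1. $G$ is proper, convex and lower semicontinuous, with $\operatorname{dom}G\subset A$.
2. $F:X\to\mathbb R$ is continuous, and $0\le F''\le L$ along unit-speed geodesics in $A$.
3. At every $x\in A$ there is $\nabla(-F)(x)\in T_xX$, of length at most $g$, with $D_xF=-\langle\nabla(-F)(x),\cdot\rangle$.
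4. $H=F+G$ has a minimiser.

In this section we fix $x\in\operatorname{dom}G$ and
$$0<\tau\le\min\{1/L,\ 1/(6g)\}.\tag{4.1}$$
We let $w=\exp_x(\tau\nabla(-F)(x))$, $x^+=\operatorname{argmin}(\tau G+f_w)$ and $\delta=d(x,x^+)$. By (2.2), $f_w$ is $\frac89$-convex on $A$, so $x^+$ exists and is unique. The assumptions on $F$ give, for $y\in A$,
$$0\le\tau F(y)-\tau F(x)+\langle\log_xw,\log_xy\rangle\le\tfrac12d^2(x,y).\tag{4.2}$$

We begin with estimates of a familiar kind; compare [4, Section 4] and [11, Section 6].

**Lemma 4.2 (Descent).** *We have $\delta^2\le3\tau(H(x)-H(x^+))$. If $H(y)\le H(x^+)$, then*
$$\delta\le3d(x,y)\qquad\text{and}\qquad\tau(H(x^+)-H(y))\le2d^2(x,y).$$

*Proof.* Let $Q=\tau G+f_w+\tau F(x)-f_w(x)$. By (2.2), (2.3) and (4.2), on $\operatorname{dom}G$,
$$-\tfrac1{18}d^2(x,\cdot)\le Q-\tau H\le\tfrac59d^2(x,\cdot).$$
Strong convexity gives $Q(x^+)+\frac49d^2(x^+,y)\le Q(y)$. Thus
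$$2\tau(H(x^+)-H(y))+\tfrac89d^2(x^+,y)\le\tfrac{10}9d^2(x,y)+\tfrac19\delta^2.$$
The choice $y=x$ proves the first claim. If $H(y)\le H(x^+)$ and $\delta>3d(x,y)$, we would obtain $32\delta^2\le19\delta^2$, which is impossible. Inserting $\delta\le3d(x,y)$ proves the last claim. ∎

### 4.1 The key estimate

**Lemma 4.3 (Three-point inequality).** *For $y\in\operatorname{dom}G$, with $v=d(x,w)+2\delta$ and $r=d(x,y)+2\delta$,*
$$d^2(x^+,y)\le d^2(x,y)+2\tau(H(y)-H(x^+))+30\,\delta vr(v+r).$$

*Proof.* Optimality of $x^+$ and convexity of $G$ give $\tau(G(y)-G(x^+))\ge\langle\log_{x^+}w,\log_{x^+}y\rangle$. Add the lower bound of (4.2) at $y$ and the upper bound at $x^+$ to obtain
$$\begin{aligned}\tau(H(y)-H(x^+))\ge{}&\Phi(x^+)-\Phi(x)+f_y(x^+)-f_y(x)\\&+\big[f_w(x^+)-f_w(x)+\langle\log_xw,\log_xx^+\rangle-\tfrac12\delta^2\big].\end{aligned}$$
By (2.2), the bracket is at least $-\frac12v^2\delta^2\ge-\delta vr(v+r)$. Unless $X$ is Hadamard, $v,r\le1/2$. Lemma 3.1 therefore applies and finishes the proof. ∎

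With $y=x^*$, the error still contains a term of order $\tau\delta$, which is too large for (1.2). We therefore test against a nearby point on the geodesic to $x^*$. Such test points are customary in estimates of function values [14, 4]; here they control the distance.

**Lemma 4.4 (Key lemma).** *Let $x^*$ minimise $H$. Write $R=d(x,x^*)$ and $e=H(x)-H(x^*)$, and define $R_+,e_+$ likewise at $x^+$. Put $\theta=\min\{1,2(e-e_+)/e\}$ if $\delta>0$, and $\theta=1$ otherwise. Then*
$$R_+^2+\tau e_+\le R^2+210\,g^2\tau^2\delta R+4410\,(\tau g+2\delta)\,\delta\theta R^2.$$

*Proof.* By Lemma 4.2, $\theta>0$. Let $y$ lie on the geodesic from $x$ to $x^*$, at distance $\theta R$ from $x$. Convexity and the choice of $\theta$ give
$$H(y)-H(x^+)\le(1-\theta)e-e_+\le-\tfrac12\theta e_+.$$
Hence $\delta\le3\theta R$ by Lemma 4.2, and $r\le7\theta R$. By the triangle inequality, convexity of the square, and Lemma 4.3,
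$$R_+^2\le\theta^{-1}d^2(x^+,y)+(1-\theta)R^2\le R^2-\tau e_++210\,\delta R\,v(v+r).$$
Since $v\le\tau g+2\delta\le\tau g+r$, we have $v(v+r)\le\tau^2g^2+3(\tau g+2\delta)r$. Use $r\le7\theta R$ once more. ∎

## 5 Forward-backward method

### 5.1 Convergence analysis

The positive result does not need monotone steps.

**Theorem 5.1 (Convergence and iteration-complexity).** *Let Assumption 4.1 hold. Suppose that every $\tau_k$ satisfies (4.1), that $t_k\to\infty$, and that*
$$\sum_{k\ge1}\tau_k^5/t_k<\infty.\tag{5.1}$$
*Then, for every $x^0\in\operatorname{dom}G$, the iterates (1.1) converge weakly to a minimiser, and $H(x^k)-\min H=o(1/t_k)$. For every minimiser $x^*$ and every $k$,*
$$d^2(x^k,x^*)+t_k\big(H(x^k)-\min H\big)\le K\,d^2(x^0,x^*),\tag{5.2}$$
*where $K$ depends only on $g$, the step sizes, and an upper bound on $d(x^0,x^*)$.*

*Proof.* Define $R_k,e_k,\delta_k,\theta_k$ as in Lemma 4.4 for the step from $x^k$ to $x^{k+1}$, and put
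$$V_k=R_k^2+\sum_{i<k}\tau_ie_{i+1}.$$
By Lemma 4.2, $e_k$ is nonincreasing, $R_{k+1}\le4R_k$, and $\tau_ke_{k+1}\le2R_k^2$. Thus $V_{k+1}\le18V_k$. Lemma 4.4 gives the finer bound
$$V_{k+1}\le(1+\beta_k)V_k+210g^2\tau_k^2\delta_kR_k,\qquad\beta_k:=4410(\tau_kg+2\delta_k)\delta_k\theta_k.\tag{5.3}$$

Let $\hat\tau=\sup_k\tau_k$. We have $\delta_k\le\sqrt{3\hat\tau e_k}$ and $e_1\le2R_0^2/\tau_0$. Omitting the terms with $\delta_k=0$,
$$\sum_{k\ge1}\delta_k\theta_k\le2\sqrt{3\hat\tau}\sum_{k\ge1}\frac{e_k-e_{k+1}}{\sqrt{e_k}}\le4\sqrt{3\hat\tau e_1}.$$
Therefore $\prod_{k\ge1}(1+\beta_k)\le B$, where $B$ depends only on the quantities allowed for $K$.

Next, summation by parts gives a discrete form of the regularising estimate for gradient flows [6]:
$$\sum_{k=1}^{N-1}\frac{t_k}{\tau_k}\delta_k^2\le3\sum_{k=1}^{N-1}t_k(e_k-e_{k+1})\le3V_N.$$
Write $\Theta_n=\sum_{k\ge n}\tau_k^5/t_k$. By the Cauchy–Schwarz inequality,
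$$\sum_{k=n}^{N-1}\tau_k^2\delta_k\le\sqrt{3\Theta_nV_N}.\tag{5.4}$$

Choose $n\ge1$ with $210Bg^2\sqrt{3\Theta_n}\le1/2$, and let $M_N=\max_{k\le N}V_k$. Iterating (5.3) from $n$ and using (5.4) yields
$$M_N\le B\,18^nR_0^2+\tfrac12M_N.$$
So $V_k\le KR_0^2$ with $K=2B\,18^n$. Since $e_k$ is nonincreasing, this proves (5.2).

We also have $(t_k-t_m)e_k\le\sum_{i\ge m}\tau_ie_{i+1}$ for $k>m$. The right-hand side is the tail of a convergent series, so $t_ke_k\to0$. Finally, the error terms in Lemma 4.4 are now summable, so $R_k$ converges. This holds for every minimiser, and Lemma 2.3 applies. ∎

### 5.2 The exact condition

**Theorem 5.2 (Characterisation of the step sizes).** *Fix $L,g>0$. Let $\{\tau_k\}$ be a nonincreasing sequence satisfying (4.1), with $t_k\to\infty$. The following are equivalent.*

(a) *$\sum_k\tau_k^4/(k+1)<\infty$.*

(b) *For every admissible problem and every $x^0\in\operatorname{dom}G$, the iterates converge weakly to a minimiser.*

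(c) *There is $K$ such that $d^2(x^k,x^*)\le Kd^2(x^0,x^*)$ for all $k\ge1$, all admissible problems on locally compact spaces, all minimisers $x^*$, and all $x^0\in\operatorname{dom}G\cap\bar B(x^*,1)$.*

(d) *There is $K$ such that $H(x^k)-\min H\le Kd^2(x^0,x^*)/t_k$ in the same generality as in (c).*

*If $\inf_k\tau_k>0$, then (b), (c) and (d) fail already among smooth Hadamard manifolds with curvature in $[-1,0]$, infinite-dimensional in the case of (b).*

*Proof.* Since $t_k\ge k\tau_k$, (a) implies (5.1). Theorem 5.1 then gives (b), (c) and (d). The converse implications and the last assertion follow from Theorems 6.3 and 6.4 below. ∎

**Remark 5.3 (Unconstrained proximal map).** The restriction $\operatorname{dom}G\subset A$ can be removed near a solution by the a priori locality argument of [11]. Let $x^*$ minimise $H$ over $X$, let $F$ be $g$-Lipschitz on $X$, and let the other assumptions hold on $A=\bar B(x^*,1/12)$. That argument bounds any unconstrained step by $d(x^+,x^*)\le2d(x,x^*)+4\tau g$. If $\tau_kg\le1/100$ and $\sqrt K\,d(x^0,x^*)\le1/50$, induction with (5.2) shows that the constrained and unconstrained iterates agree.

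## 6 Examples

Throughout this section, $\{\tau_k\}$ is as in Theorem 5.2 and violates (1.2). The letters $c,C$ denote positive absolute constants.

Our spaces are conformally flat, so their geodesics behave like light rays. The iterates lie in a flat slice. The forward step leaves the slice vertically, and the backward step returns along a slanted ray. On that ray we place a small tilted plate, which displaces the ray without changing its direction. As in [5], the nonsmooth data are fitted to a prescribed trajectory; here we fit the metric as well.

### 6.1 The space and the smooth term

Let $Y$ be a Hilbert space of finite or infinite dimension. Write points of $\mathbb R\times Y$ as $(s,y)$, with origin $o$. We use metrics $W|\cdot|^2$ with $W=e^{2\varphi}$. Here $\nabla$ and $D^2$ denote flat derivatives. A plane with orthonormal basis $a_1,a_2$ has sectional curvature
$$-e^{-2\varphi}\big(D^2\varphi(a_1,a_1)+D^2\varphi(a_2,a_2)+|(\nabla\varphi)^\perp|^2\big),\tag{6.1}$$
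where $\perp$ denotes the component normal to the plane.

Let $\vartheta$ be the smooth function with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta''(s)=e^{-s-1/s}$ for $s>0$. Our *background* metric is $W_0=e^{2\varphi_0}$, where $\varphi_0=\sigma\vartheta(s)$ and $\sigma$ is chosen as follows.

- If $\tau_k\to0$, take $\sigma=0$.
- If $\inf\tau_k>0$, fix an absolute $\sigma>0$ with $\varphi_0'\le\min\{s_+,1\}^4/24$ and $\varphi_0''\le1/8$.

By (6.1), the background curvature lies between $-1$ and $-e^{-2\varphi_0}\min\{\varphi_0'',(\varphi_0')^2\}$. The background is thus a Hadamard manifold, and its distance $d_0$ from $o$ is smooth away from $o$ [12, Chapter IX]. Set
$$A=\{(0,y):|y|\le1/12\}.$$

**Lemma 6.1.** *Let $W=e^{2\varphi}\ge W_0$ be smooth and equal to $W_0$ outside $\{s>0,\ d_0<1/8\}$. Suppose that*
$$|\nabla\varphi|\le\min\{s_+,1\}^4/12,\qquad\|D^2\varphi\|\le1/4.\tag{6.2}$$
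*Then the resulting manifold $X$ has the following properties.*

1. *It satisfies Assumption 2.1. It is Hadamard if the metric has nonpositive curvature on every finite-dimensional subspace containing the $s$-axis.*
2. *The slice $\{s=0\}$ is convex and isometric to $Y$.*
3. *There is a convex $C^2$ function $F_0$ on $X$ whose Riemannian gradient and Hessian are bounded by an absolute constant $C_0$, with $F_0=0$ and $\nabla F_0=(-1,0)$ on $A$.*

*Proof.* Since $W\ge1$, the space is complete. Let $E$ be a finite-dimensional subspace containing the $s$-axis, with its own Riemannian distance $d_E$. By (6.1) and (6.2), its curvature lies in $[-1,1]$, so it is $\mathrm{CBB}(-1)$ by Toponogov's theorem.

Geodesics of $E$ have Euclidean curvature at most $|\nabla\varphi|\le1/12$. A loop turns by at least $\pi$, so geodesic loops are longer than $2\pi$. By Klingenberg's lemma the injectivity radius is at least $\pi$, and hence $E$ is $\mathrm{CAT}(1)$. If its curvature is nonpositive, it is $\mathrm{CAT}(0)$; see [7, Chapters II.1 and II.4].

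Approximation of paths by polygons shows that $d_E$ decreases to $d$ as $E$ increases. The four-point comparisons pass to this limit. Shortest paths in $X$ are Riemannian geodesics and therefore extend. This proves the first claim. The second follows from $W\ge1$ and $W=1$ on the slice.

Let $F_1=-s+s_+^4(1+|y|^2)$. On $\{d_0\le1/2\}\subset\{|(s,y)|\le1/2\}$, direct differentiation gives $|\nabla F_1|\le2$ and $D^2F_1\ge\frac12s_+^4I$. The Riemannian Hessian is
$$D^2F_1(a,a)-2\langle\nabla\varphi,a\rangle\langle\nabla F_1,a\rangle+|a|^2\langle\nabla\varphi,\nabla F_1\rangle,$$
which is nonnegative there by (6.2).

Take a smooth cut-off $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$, and put
$$F_0=\chi(d_0)F_1+M\vartheta(d_0-1/8).$$
The second term is supported where $W=W_0$. By Hessian comparison it is convex, has bounded gradient and Hessian, and is uniformly strongly convex on $\{1/4\le d_0\le1/3\}$. A large absolute $M$ therefore makes $F_0$ convex everywhere. ∎

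Fix $\gamma>0$ with $C_0\gamma\le\min\{L,g\}$ and $\gamma\tau_0\le1/100$, and let $F=\gamma F_0$. If $W=W_0$ near the vertical segment above $(0,y)\in A$, the forward step of size $\tau$ ends at $(h,y)$, where
$$\int_0^he^{\varphi_0}\,ds=\gamma\tau,\qquad\text{so that}\quad\gamma\tau/2\le h\le\gamma\tau.$$

### 6.2 A single step

**Lemma 6.2 (Tilted plate).** *Let $0<\tau\le\tau_0$, $\varepsilon\in[0,1]$, and $\xi\in Y$ with $0<|\xi|\le\gamma/5$. There are numbers $\lambda,p,b$, depending only on $\tau,\varepsilon,|\xi|$, such that*
$$0<\lambda\le2\tau,\qquad c\,\varepsilon\gamma^2\tau^3|\xi|\le p\le b\le\tau|\xi|/99,$$
*with $p=0$ and $\lambda\le\tau$ when $\varepsilon=0$, and such that the following holds. Whenever $\omega\perp\xi$ is a unit vector and $y'=y-\lambda\xi+p\omega$, there is a smooth $\psi\ge0$ with these properties.*

1. *The support of $\psi$ lies in $[h/4,3h/4]\times\bar B(m,10b)$. The centre $m$ lies on the segment $y'+[0,\lambda]\xi$, at distance at least $49b$ from its ends.*
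2. *$\psi\le\varepsilon b^2$, $|\nabla\psi|\le C\varepsilon b$ and $\|D^2\psi\|\le C\varepsilon$.*
3. *The metric $W_0+\psi$ has a geodesic on $[0,1]$ from $(0,y')$ to $(h,y)$, of length at most $2h$, whose initial velocity has $Y$-component $\tau\xi$. Its projection to $Y$ stays in $y'+[0,\lambda]\xi-[0,p]\omega$.*

*Proof.* By the Maupertuis principle, solutions of $\ddot x=\frac12\nabla W$ with $|\dot x|^2=W$ are reparametrised geodesics, with length $\int W\,dt$.

Put $\hat\xi=\xi/|\xi|$. For $0<\nu\le1/2$, start at $(0,y')$ with velocity $(\sqrt{1-\nu^2},\nu\hat\xi)$. In the background, $\dot s^2=W_0(s)-\nu^2$, so $0.86\le\dot s\le1.01$ up to height $h$. This height is reached at a time $T\in[0.99h,1.17h]$. Define
$$b=\frac{\nu h}{100},\qquad m=y'+\frac{\nu T}2\hat\xi,\qquad n=\frac{\hat\xi-\omega}{\sqrt2},\qquad q=\langle n,\cdot-m\rangle.$$

Fix a nonzero smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$. First add to $W_0$ the unbounded plate $\varepsilon b^2\beta(q/b)$. The equations of motion separate. The motion in $s$ and in the horizontal directions normal to $n$ is unchanged, while $\dot q^2=\nu^2/2+\varepsilon b^2\beta(q/b)$. The horizontal position is therefore
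$$y'+\nu t\hat\xi+P(t)n,$$
where $P$ increases from $0$ to
$$P(T)=b\int_{-1}^1\Big(1-\big(1+2\cdot10^{-4}\varepsilon h^2\beta(a)\big)^{-1/2}\Big)da\in[c\,\varepsilon h^2b,\ b].$$

While $|q|\le b$, we have $\nu|t-T/2|\le3b$. During this time the horizontal position is within $4b$ of $m$, and $h/3<s<2h/3$. Multiply the plate by smooth cut-offs that equal $1$ on $[h/3,2h/3]\times\bar B(m,5b)$ and vanish outside the set in the first claim. This defines $\psi$ without changing the ray. The second claim follows by scaling, as $b\le h$.

The length $\Lambda(\nu)\in[T,2h]$ of the ray is continuous in $\nu$. The product $\nu\Lambda(\nu)$ tends to $0$ with $\nu$ and exceeds $\gamma\tau/5$ at $\nu=1/2$. Choose $\nu$ with $\nu\Lambda(\nu)=\tau|\xi|$. Then $\tau|\xi|/200\le b\le\tau|\xi|/99$, and all claims hold with $p=P(T)/\sqrt2$ and $\lambda=(\nu T+p)/|\xi|$. ∎

### 6.3 Assembling the steps

**Blocks.** Let $I_j=\{k:2^j\tau_0\le t_{k+1}<2^{j+1}\tau_0\}$ for $j\ge0$, and $\bar\tau_j=\min_{k\in I_j}\tau_k$. Then
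$$2^{j-1}\tau_0\le\sum_{k\in I_j}\tau_k\le2^{j+1}\tau_0.$$

We claim that $\sum_j\bar\tau_j^4=\infty$. Let $S_N=\sum_{n=1}^N\tau_{n-1}^4/n$. Jensen's inequality gives $\sum_{n=1}^N(t_n/n)^4/n\le2S_N$. Hölder's inequality then gives
$$S_N\le\Big(\sum_{n=1}^N\tau_{n-1}^5/t_n\Big)^{4/5}(2S_N)^{1/5}.$$
As $S_N\to\infty$, the series $\sum_k\tau_k^5/t_{k+1}$ diverges. Block $j\ge1$ contributes at most $2\bar\tau_{j-1}^4$ to it, which proves the claim.

The indices with $\bar\tau_j^3<2^{-j/2}$ contribute a finite amount to $\sum\bar\tau_j^4$. We can therefore choose $\ell_j\ge0$, vanishing at those indices, with
$$\|\ell\|^2=\sum_j\ell_j^2<\infty,\qquad\sum_j\ell_j\bar\tau_j^2=\infty.$$
By scaling, $\|\ell\|$ may be as small as we wish.

**The trajectory.** Let $Y=Z\times U$, where $Z$ and $U$ have orthonormal bases $\{\mathbf a_i\}_{i\ge0}$ and $\{\mathbf e_j\}_{j\ge0}$, and write $y=(z,u)$. Put
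$$\alpha_j=2^{-j}\ell_j,\qquad G_0(z,u)=\sum_j\alpha_j|u_j|,\qquad\xi^k=\sum_{i\ge j}\alpha_i\mathbf e_i\quad(k\in I_j).$$
Our choice of $\ell$ gives
$$\alpha_j\le|\xi^k|\le4\|\ell\|\tau_k^3\qquad(k\in I_j).\tag{6.3}$$

Let $\lambda_k,p_k,b_k$ be given by Lemma 6.2 for $\tau_k$, $\xi^k$, and an $\varepsilon>0$ to be fixed below. For unit vectors $\omega_k\in Z$ of our choice, define
$$u^k=\sum_{l\ge k}\lambda_l\xi^l,\qquad z^0=0,\qquad z^{k+1}=z^k+p_k\omega_k,\qquad y^k=(z^k,u^k).$$
Then $0\le u_j^k\le4\tau_0\ell_j$, so $|u^k|\le4\tau_0\|\ell\|$ and $u^k\to0$. For $k\in I_j$, the coordinates of $u^{k+1}$ below $j$ vanish and the others are nonnegative. Hence
$$\xi^k\in\partial G_0(y^{k+1}).\tag{6.4}$$
Moreover $p_k\to0$, whereas
$$\sum_{k\in I_j}p_k\ge c\,\varepsilon\gamma^2\tau_0\,\ell_j\bar\tau_j^2,\qquad\text{so}\qquad\sum_kp_k=\infty.\tag{6.5}$$
We will keep $|z^k|\le1/20$ and $|u^k|\le1/100$.

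**The metric.** Let $\psi_k$ be the plate for the step from $y^k$ to $y^{k+1}$, with centre $m_k$, and set $W=W_0+\sum_k\psi_k$. All plates lie in $\{s>0,\ d_0<1/8\}$.

The plates do not interfere with one another. Indeed, all $\xi^l$ have nonnegative coordinates, so $\langle\xi^k,\cdot\rangle$ is monotone along the polygon $u^0,u^1,\dots$. Thus
$$|\langle\xi^k/|\xi^k|,\ y-m_k\rangle|\ge49b_k$$
whenever $y$ is one of the points $y^l$, another centre, or the projection of a point on another slanted ray. The supports are therefore disjoint, the vertical segments above the $y^l$ avoid them, and the $k$th slanted ray meets only the $k$th plate. In both examples below the supports form a locally finite family, so $W$ is smooth.

On the $k$th plate we have $s\ge\gamma\tau_k/8$. By Lemma 6.2 and (6.3), there
$$|\nabla(\varphi-\varphi_0)|\le C\varepsilon\|\ell\|\tau_k^4,\qquad\|D^2(\varphi-\varphi_0)\|\le C\varepsilon.$$
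So (6.2) holds once $\varepsilon$ and $\|\ell\|$ are small. If $\inf\tau_k>0$, the background curvature on the plates has a negative upper bound that depends only on $\gamma\inf\tau_k$. The plates change (6.1) by at most $C\varepsilon$, so a small $\varepsilon$ makes $X$ Hadamard. In either case we fix $\varepsilon$ independently of $\ell$.

**The iteration.** Let $G(0,y)=G_0(y)$ on $A$, and $G=\infty$ elsewhere. By Lemma 6.1 the problem is admissible, with $H=G$ and minimiser $o$. We check that $x^k=(0,y^k)$ are the iterates of (1.1).

The forward step from $x^k$ ends at $w^k=(h_k,y^k)$. The $k$th slanted ray is shorter than $\pi$, hence minimising. So $\log_{x^{k+1}}w^k$ has $Y$-component $\tau_k\xi^k$. By (2.1) and (6.4), the strongly convex function $\tau_kG+f_{w^k}$ has nonnegative directional derivatives at $x^{k+1}$. Thus $x^{k+1}=\operatorname{prox}_{\tau_kG}(w^k)$.

### 6.4 Divergence

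**Theorem 6.3 (Failure of weak convergence).** *Let the steps be as in Theorem 5.2 and violate (1.2), and let $\eta>0$. There are an admissible problem on a smooth Hilbert manifold, with $F$ and $G$ convex on the whole manifold, and a point $x^0$ within distance $\eta$ of a minimiser, whose iterates are bounded but do not converge weakly. If $\inf\tau_k>0$, the manifold is Hadamard with curvature in $[-1,0]$.*

*Proof.* Take $4\tau_0\|\ell\|\le\eta$, and define targets $Q_i=((-1)^i\mathbf a_0+\mathbf a_i)/30$ for $i\ge1$. Let $\omega_k$ point from $z^k$ to the current target. Pass to the next target whenever the current one is closer than $p_k$. Then $|z^k|\le1/20$, and by (6.5) every target is approached in finitely many steps.

On the way to $Q_i$, the distance from $z^k$ to the segment $[Q_{i-1},Q_i]$ tends to zero as $i\to\infty$. Every point of that segment has a coordinate at least $1/60$ in position $i-1$ or $i$. So $\{y^k\}$ has no norm accumulation point. Since $|m_k-y^k|+b_k\to0$, the plates form a locally finite family, as required.

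Finally, $\{y^k\}$ has subsequences converging weakly in $Y$ to $(\mathbf a_0/30,0)$ and to $(-\mathbf a_0/30,0)$. As $A$ is isometric to a ball of $Y$, these subsequences have different asymptotic centres. ∎

### 6.5 Finite-dimensional manifolds

**Theorem 6.4 (Failure of dimension-free bounds).** *Let the steps be as in Theorem 5.2 and violate (1.2), and let $\eta>0$. There are an admissible problem on a smooth finite-dimensional manifold, with a unique minimiser $x^*$, a starting point $x^0$, and indices $N,n$ such that*
$$d(x^0,x^*)\le\eta,\qquad d(x^N,x^*)\ge\frac1{30},\qquad H(x^n)-\min H\ge\frac1{7200\,t_n}.$$
*If $\inf\tau_k>0$, the manifold is Hadamard with curvature in $[-1,0]$.*

*Proof.* Take $\|\ell\|$ small, with $8\tau_0\|\ell\|\le\min\{\eta,1/100\}$. Choose $J$ with $\ell_J>0$ such that the lower bounds in (6.5) for $j\le J$ add up to more than $1/30$. Discard all $\ell_j$ with $j>J$, and take $Z=\mathbb R\mathbf a_0$ and $U=\mathbb R^{J+1}$. Let $N-1$ be the last index of $I_J$.

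For $k<N$, use $\omega_k=\mathbf a_0$ until $z^k$ first reaches $1/30$. Use no plate ($\varepsilon=0$) in the remaining steps. Then $z^k$ increases to $z^N\in[1/30,1/20]$.

For a small $\alpha>0$, translate the trajectory and the plates by $(\alpha z^N/\alpha_J)\mathbf e_J$, so that $u^N$ equals this vector. Replace $G_0$ by
$$G_0(z,u)=\max\Big\{\sum_{j\le J}\alpha_j|u_j|,\ \alpha|z|\Big\}+\sum_{j\le J,\ \alpha_j=0}|u_j|.$$
The last sum vanishes along the trajectory and only serves to make $o$ the unique minimiser. The first entry of the maximum is active at $y^1,\dots,y^N$, so (6.4) remains valid for $k<N$. For small $\alpha$, the first two assertions follow.

On the segment $[0,y^N]$ both entries of the maximum are active. Thus $\alpha_J\mathbf e_J$ and $\alpha\mathbf a_0$ are subgradients there. Some convex combination $\xi^*$ of them is a positive multiple of $y^N$. By homogeneity, $G_0(y)=|\xi^*||y|$ on the segment, and $|\xi^*|\le\alpha$.

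Now apply Lemma 6.2 with $\xi=\xi^*$ and $\varepsilon=0$. The coordinates of $u$ continue to decrease, so these rays avoid all earlier plates. Hence the iterates move along the segment towards $0$, in steps of length at most $\tau_k|\xi^*|$, at least until they pass its midpoint.

Let $n$ be the first index with $(t_n-t_N)|\xi^*|\ge|y^N|/4$. If $\tau_0\alpha\le1/120$, then $|y^n|\ge|y^N|/2$. Therefore
$$t_n\big(H(x^n)-\min H\big)\ge|y^N|^2/8\ge1/7200.\qquad∎$$

**Remark 6.5 (Scope).** The examples have bounded curvature, but we do not bound its derivatives. The dimension in Theorem 6.4 grows as $\eta\to0$, so that theorem does not exclude bounds that depend on the dimension. Within the Hadamard class, we have shown that (1.2) is sufficient and that $\tau_k\to0$ is necessary. We have not determined the exact condition for that smaller class.
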